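# The regularity of the periodic turnpike for wave equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Sobolev regularity of the periodic turnpike in linear quadratic velocity tracking for wave equations with smooth time-periodic coefficients on a closed manifold. We assume stabilizability, detectability and geometric control. For $s\ge0$, the turnpike inherits the $H^s$ regularity of every target if and only if $s<s_*$. Here $s_*$ is the least ratio, over the invariant measures of the ray flow, of a Riccati decay rate to the absolute Doppler rate. Below $s_*$, the exponential turnpike estimate holds in the corresponding Sobolev norm. Without damping, $s_*>1/2$, and this bound is optimal. On the circle, the threshold is also exact for generic smooth targets, and it is finite for an open dense set of wave speeds.

## 1. Introduction

Turnpike theorems replace an optimal control problem over a long horizon by a steady or periodic one. For linear quadratic (LQ) problems in infinite dimension, exponential estimates were obtained in [16, 8] around steady states and in [19] for periodic targets. Trélat, Zeng and Zhang [18] allowed the system itself to be periodic. Their theorem says that, under stabilizability and detectability, the optimal triple stays exponentially close, in the state space, to a periodic one. Another approach is given in [21].

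We ask how regular this periodic solution is. The answer governs how well it can be approximated, and in which norms a turnpike estimate can hold. Over a fixed horizon, suitably weighted controls of minimal norm for waves preserve every Sobolev space [5, 7], which suggests that a smooth target has a smooth turnpike. We show that this is true when the wave speed does not depend on time, and generically false in dimension one when it does.

Two rates compete along the rays. A time-dependent medium can shift the frequency of a wave at an exponential rate $\kappa$. Optimal control damps the wave at a rate $\nu$, given by a scalar Riccati equation. The turnpike accumulates waves over an infinite time, so $s$ derivatives survive only if $s|\kappa|<\nu$. Both signs of $\kappa$ matter, because the adjoint state runs backward. Theorem 2.1 turns this into an exact threshold in every dimension. Theorem 2.2 shows that an attracting or repelling periodic ray creates a singularity from smooth data. Theorem 2.3 treats the circle.

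Several ingredients are known for equations without optimization. Energy concentration on periodic rays is studied in [3, 4]. Koch and Tataru [12] describe spectra of hyperbolic evolutions through cocycles over the rays. The closest regularity results are those of Kmit and Recke [11]. For periodic solutions of one-dimensional hyperbolic problems, they give sufficient nonresonance conditions that depend on the order of differentiability, and they observe that smoothness can be lost. Thresholds given by ratios of rates are familiar from radial estimates [20, 9], and attractors create singularities in forced internal waves [2, 6]. We use ideas from this literature. To our knowledge, the regularity of the periodic turnpike has not been determined before.

Section 2 contains the statements and examples. Section 3 gives the estimates on the optimality system, and Section 4 the proofs of the theorems. Section 5 describes what remains open.

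## 2. Main results

### 2.1. Formulation of the LQ optimal control problem

Let $M$ be a closed connected Riemannian manifold of dimension $d\ge1$. Set $\mathbb T=\mathbb R/\theta\mathbb Z$, $\Lambda=(1-\Delta)^{1/2}$ and
$$H^s=H^s(M),\qquad \mathcal H^s=H^{s+1}\times H^s,\qquad \mathcal X^s=\mathcal H^s\times\mathcal H^s .$$
We write $\|\cdot\|_s$ for the norm of each of these spaces. Let $a,b,c,q\in C^\infty(\mathbb T\times M)$ be real, and let $g(t,x)$ be a smooth $\theta$-periodic field of symmetric positive definite endomorphisms of $TM$. Given a target $y_d\in L^2(\mathbb T;H^0)$, the problem $(LQ)^T$ is to minimize
$$\frac12\int_0^T\big(\|c\,(\partial_ty-y_d)\|_0^2+\|u\|_0^2\big)\,dt$$
subject to
$$\partial_t^2y-\operatorname{div}(g\nabla y)+a\,\partial_ty+qy=bu,\qquad (y,\partial_ty)(0)=Y_0\in\mathcal H^0. \tag{2.1}$$
In $(Per)_\theta$, the horizon is $\theta$ and the initial condition is replaced by periodicity. The cost is of the type used in the wave example of [18].

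With $Y=(y,\partial_ty)$, equation (2.1) reads $\dot Y=A(t)Y+B(t)u$. Put $C(t)Y=(0,c\,\partial_ty)$. We assume stabilizability and detectability.

**(H1)** There are bounded, strongly continuous, $\theta$-periodic operators $K_1(t),K_2(t)$ such that $A+BK_1$ and $A+K_2C$ generate exponentially stable evolution operators on $\mathcal H^0$.

The optimality system is
$$\dot Y=AY-BB^*\lambda,\qquad \dot\lambda=-C^*CY-A^*\lambda+(0,c^2y_d),\qquad u=-B^*\lambda . \tag{2.2}$$
Write $X=(Y,\lambda)$. The extremal $X^T$ of $(LQ)^T$ solves (2.2) with $Y(0)=Y_0$ and $\lambda(T)=0$. The turnpike $X_\theta$ is the periodic solution of (2.2). Both exist and are unique (see [18] or Lemma 3.1). We denote the associated controls by $u^T,u_\theta$, and the periodic displacement by $y_\theta$.

### 2.2. The regularity theorems

Let $h(t,x,\xi)=\langle g(t,x)\xi,\xi\rangle^{1/2}$, and let $H_h$ be its Hamiltonian vector field. By homogeneity, $\mathcal V=\partial_t+H_h$ defines a flow $\varphi_t$ on the compact manifold $\Sigma=\mathbb T\times S^*M$. Its orbits are called *rays*. Our second assumption is the time-dependent geometric control condition (cf. [14]).

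**(H2)** Every ray meets both $\{b\ne0\}$ and $\{c\neq0\}$.

The *Doppler rate* is the function
$$\kappa=\partial_th/h=\mathcal V\log h$$
on $\Sigma$. By Lemma 3.2, there is a unique continuous $p>0$ on $\Sigma$, differentiable along the flow, such that
$$\mathcal Vp+(\kappa-a)p-\tfrac12b^2p^2+\tfrac12c^2=0 . \tag{2.3}$$
The *Riccati rate* is $\nu=\frac14(b^2p+c^2/p)$. For a flow-invariant probability measure $\mu$, write $f(\mu)=\int f\,d\mu$. By (H2), $\nu(\mu)>0$. Define
$$s_*=\inf_\mu\frac{\nu(\mu)}{|\kappa(\mu)|}\in(0,+\infty]. \tag{2.4}$$

**Theorem 2.1.** *Assume (H1) and (H2).*

*(i) Let $0\le s<s_*$. If $y_d\in L^2(\mathbb T;H^s)$, then $X_\theta\in C(\mathbb T;\mathcal X^s)$. There are $C_s,\omega_s,T_s>0$ such that, for all such $y_d$, all $Y_0\in\mathcal H^s$, $T\ge T_s$ and $t\in[0,T]$,*
$$\|X^T(t)-X_\theta(t)\|_s+\|u^T(t)-u_\theta(t)\|_s\le C_s\big(\|Y_0\|_s+\|y_d\|_{L^2(\mathbb T;H^s)}\big)\big(e^{-\omega_st}+e^{-\omega_s(T-t)}\big). \tag{2.5}$$

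*(ii) If $s_*\le s<\infty$, there is $y_d\in L^2(\mathbb T;H^s)$ for which $\partial_ty_\theta\notin L^2(\mathbb T;H^s)$.*

*(iii) For every sufficiently large $T$, the extremal $X^T$ is smooth whenever $Y_0$ and $y_d$ are smooth.*

Dividing (2.3) by $p$ and integrating gives
$$4\nu(\mu)^2=\big(\kappa(\mu)-a(\mu)\big)^2+\int b^2p\,d\mu\int\frac{c^2}{p}\,d\mu . \tag{2.6}$$
The last term is bounded below by a positive constant, by (H2) and compactness. This proves the following universal bound.

**Corollary 2.1.** *Under (H1) and (H2), if $a=0$ then $s_*>1/2$.*

We turn to smooth targets. We identify a periodic ray $\gamma$ with its invariant probability measure. We call it *attracting* (resp. *repelling*) if all eigenvalues of its linearized return map have modulus less than $1$ (resp. greater than $1$).

The Hamiltonian flow preserves $\xi\,dx$. Hence, if $\gamma$ has period $k\theta$, one of these eigenvalues is $e^{-k\theta\kappa(\gamma)}$. In particular $\kappa(\gamma)>0$ for an attracting ray, and $\kappa(\gamma)<0$ for a repelling one. Put $s_\gamma=\nu(\gamma)/|\kappa(\gamma)|$.

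**Theorem 2.2.** *Assume (H1) and (H2), and let $\gamma$ be an attracting or repelling periodic ray. There is a nonzero distribution $\ell$ on $\mathbb T\times M$ such that every smooth target with $\ell(y_d)\ne0$ satisfies*
$$\partial_ty_\theta\notin L^2(\mathbb T;H^{s_\gamma}).$$

These targets form an open dense subset of $C^\infty(\mathbb T\times M)$. They include a product of one Fourier mode in time and one eigenfunction of $\Delta$.

On a circle we have $g=v^2$ with $v>0$, and the rays form two families, $\dot x=\pm v(t,x)$. A periodic ray is then attracting or repelling exactly when $\kappa(\gamma)\ne0$. We call such a ray *hyperbolic*.

**Theorem 2.3.** *Let $M$ be a circle. The speeds that admit a hyperbolic periodic ray form an open dense subset of $C^\infty(\mathbb T\times M;(0,\infty))$. Under (H1) and (H2), the following holds.*

*(i) If there is no hyperbolic periodic ray, then $s_*=\infty$, and every smooth target has a smooth turnpike.*

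*(ii) Otherwise $s_*=\min_\gamma s_\gamma<\infty$. For an open dense set of smooth targets, $\partial_ty_\theta\in L^2(\mathbb T;H^s)$ if and only if $s<s_*$.*

*(iii) Suppose that, in each family, either all periodic rays are hyperbolic or none is. Then there are finitely many hyperbolic periodic rays. For every smooth target, $X_\theta$ is smooth off their projections to $\mathbb T\times M$.*

### 2.3. Examples

Throughout the paper, $\Omega(t)=(1-\operatorname{div}g(t)\nabla)^{1/2}$. This is a smooth family of self-adjoint pseudodifferential operators with principal symbol $h$.

#### 2.3.1. Control and observation everywhere

Suppose that $q=1$ and that $b,c$ never vanish. Then (H2) is trivial, and (H1) holds as well. The feedback $bu=(a-2N)\partial_ty-N^2y$ turns $e^{Nt}y$ into a solution of $\ddot w+\Omega^2w=0$, so it is stabilizing for large $N$.

For detectability, write $Y=(y_1,y_2)$ and $w=\Omega y_1+(\dot\Omega\Omega^{-1}+1)\Omega^{-1}y_2$. The free system becomes
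$$\dot w=\Omega y_2-w+L_1y_2,\qquad \dot y_2=-\Omega w-y_2+L_2y_2,$$
with $L_1(t),L_2(t)$ bounded on $H^0$. An output injection removes these two terms and leaves a stable system.

#### 2.3.2. No Doppler effect

If $g(t,x)=f(t)g_0(x)$, then $\kappa=\frac12\mathcal V\log f$, so $s_*=\infty$. Under (H1) and (H2), estimate (2.5) holds for every $s\ge0$, whatever the periodic lower order terms.

#### 2.3.3. A travelling modulation

Take $M=(\mathbb R/2\pi\mathbb Z)^d$, $\theta=2\pi$, $b=c=q=1$, a constant $a\ge0$, and $g=v^2I$, where
$$v=1-\beta\sin z+\beta\sum_{j\ge2}(1-\cos x_j),\qquad z=n(x_1-t),$$
with $0<\beta<1$ and an integer $n\ge1$. We claim that
$$s_*=\frac{\sqrt{1+(n\beta-a)^2}}{2n\beta}, \tag{2.7}$$
and that this is the exact threshold for generic smooth targets.

Let $\mu$ be ergodic with $\kappa(\mu)\neq0$. The quantity $h-\xi_1$ is conserved, and $h\to\infty$ in one time direction along almost every ray. By recurrence, $h=\xi_1$ on $\operatorname{supp}\mu$. There $v=\xi_1/|\xi|\le1$, so $\sin z\ge0$ and $\dot z=n(v^2-1)\le0$. Thus $z$ is bounded along each ray of the support, which forces $v=1$ on the support.

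Write $x'=(x_j)_{j\ge2}$, and similarly $\xi'$. We obtain $\xi'=0$, then $\sin x_j=0$ for $j\ge2$, and finally $x'=0$ and $\sin z=0$. These are periodic rays on which $\kappa=\pm n\beta$ and $p$ is constant. Since (2.4) may be computed on ergodic measures (see Section 4.1), formula (2.7) follows from (2.6).

With $\vartheta=\xi'/\xi_1$, the linearized flow along these rays is
$$\delta\dot z=-\kappa\,\delta z,\qquad \dot x'=\vartheta,\qquad\dot\vartheta=-\beta x'-\kappa\vartheta .$$
Each of them is therefore attracting or repelling, and Theorem 2.2 applies.

For $a=0$, we have $s_*\to1/2$ as $n\to\infty$, so Corollary 2.1 is optimal. For $a=n\beta$, we have $s_*=1/(2n\beta)$, which takes every positive value. Thus adding friction can make the turnpike rougher.

## 3. Auxiliary results

We complexify all spaces and write (2.2) as $\dot X=\mathcal A(t)X+\mathcal B(t)y_d$. The wave equation is reversible and the coupling is bounded on every $\mathcal X^s$. Hence $\mathcal A$ generates an evolution operator $\mathcal U(t,t')$ on every $\mathcal X^s$, in both time directions. It preserves the form
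$$\varpi(X,X')=\langle Y,\lambda'\rangle_0-\langle\lambda,Y'\rangle_0,$$
which puts $\mathcal X^{-s}$ and $\mathcal X^s$ in duality. Define
$$\mathcal M=\mathcal U(\theta,0),\qquad \mathcal K_Tf=\int_0^T\mathcal U(0,t)\mathcal B(t)f(t)\,dt .$$
Periodicity of $X_\theta$ is equivalent to
$$(\mathcal M^{-1}-I)X_\theta(0)=\mathcal K_\theta y_d. \tag{3.1}$$
Let $\mathcal S_T$ map $X(0)$ to $(Y(0),\lambda(T))$, where $X(t)=\mathcal U(t,0)X(0)$.

The central estimate concerns $X\in C([0,T];\mathcal X^s)$ with $\dot X-\mathcal AX=F$:
$$\sup_{[0,T]}\|X\|_s+\|X\|_{L^2(0,T;\mathcal X^s)}\lesssim\|Y(0)\|_s+\|\lambda(T)\|_s+\|F\|_{L^2(0,T;\mathcal X^s)}. \tag{3.2}$$

### 3.1. Reminders in the energy space

The first assertion below follows the argument of [8].

**Lemma 3.1.** *Under (H1), estimate (3.2) holds for $s=0$, uniformly in $T$. If it holds for some $s$, uniformly for large $T$, then $I-\mathcal M$ is bounded below on $\mathcal X^s$. The operators $I-\mathcal M$ and $\mathcal S_T$ are invertible on $\mathcal X^0$.*

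*Proof.* Let $\mathcal N$ and $\mathcal E$ be the left and right sides of (3.2) for $s=0$, and let $\mathcal I^2=\|CY\|_{L^2}^2+\|B^*\lambda\|_{L^2}^2$. Integrating the derivative of $\operatorname{Re}\langle Y,\lambda\rangle_0$ gives $\mathcal I^2\lesssim\mathcal N\mathcal E$. We also have
$$\dot Y=(A+K_2C)Y-K_2CY-BB^*\lambda+F_1,$$
$$-\dot\lambda=(A+BK_1)^*\lambda-K_1^*B^*\lambda+C^*CY-F_2 .$$
By (H1) and Young's inequality, $\mathcal N\lesssim\mathcal E+\mathcal I$. Hence $\mathcal N\lesssim\mathcal E$.

For the second assertion, take $X_0\in\mathcal X^s$ and extend periodically the function
$$X(t)=\mathcal U(t,0)\big(X_0+\tfrac t\theta(\mathcal M^{-1}-I)X_0\big),\qquad 0\le t\le\theta .$$
Apply (3.2) on $[0,n\theta]$, divide by $\sqrt n$ and let $n\to\infty$. This gives $\|X\|_{L^2(0,\theta;\mathcal X^s)}\lesssim\|(I-\mathcal M)X_0\|_s$, and hence the same bound for $\|X_0\|_s$.

Since $\mathcal M$ preserves $\varpi$, its adjoint is similar to $\mathcal M^{-1}$. Thus $I-\mathcal M^*$ is also bounded below on $\mathcal X^0$, and $I-\mathcal M$ is invertible there.

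Finally, $\mathcal S_T$ is injective by (3.2). For real data $(Y_0,\lambda_1)$, a preimage is given by the extremal of the strictly convex problem with $y_d=0$ and the additional cost $\langle\lambda_1,Y(T)\rangle_0$. ∎

### 3.2. The optimality system along the rays

Set $\alpha=(\kappa-a)/2$ and
$$m=\begin{pmatrix}\alpha&-b^2/2\\-c^2/2&-\alpha\end{pmatrix}.$$
For $\rho\in\Sigma$, let $\Phi_t(\rho)$ solve $\dot\Phi_t=m(\varphi_t\rho)\Phi_t$ with $\Phi_0=I$. It acts on vectors $(\eta,\zeta)$ and has determinant one. By (H2) and compactness, there is $\tau>0$ such that every open ray segment of duration $\tau$ meets $\{b\neq0\}$ and $\{c\ne0\}$.

**Lemma 3.2.** *Under (H2), equation (2.3) has a unique positive continuous solution. There is a continuous frame $(e_-,e_+)$ of $\mathbb R^2$ over $\Sigma$, with neither vector on a coordinate axis, such that*
$$\Phi_t(\rho)e_\pm(\rho)=\exp\Big(\pm\int_0^t\nu(\varphi_r\rho)\,dr\Big)e_\pm(\varphi_t\rho). \tag{3.3}$$

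*Proof.* The matrices $\Phi_{-t}$ have nonnegative entries for $t\ge0$, and $\Phi_{-\tau}$ has positive entries. So $\Phi_{-\tau}$ contracts the Hilbert projective metric of the positive quadrant, uniformly on $\Sigma$. There is therefore a unique continuous invariant line field $\{\zeta=p\eta\}$ with $p>0$. Invariance of such a field is equivalent to (2.3).

Along this line field,
$$\frac d{dt}(\eta\zeta)=-\tfrac12(b^2\zeta^2+c^2\eta^2)=-2\nu\,\eta\zeta .$$
Thus $e_-=p^{-1/2}(1,p)$ satisfies (3.3). The same argument in forward time gives an invariant line field in $\{\eta\zeta<0\}$. Choose $e_+$ on it with $\det(e_-,e_+)=1$, and use $\det\Phi_t=1$. ∎

We shall use a standard averaging identity. For a continuous function $f$ on $\Sigma$,
$$f+\mathcal Vf_L=\frac1L\int_0^Lf\circ\varphi_t\,dt,\qquad\text{where } f_L=\int_0^L\Big(1-\frac tL\Big)f\circ\varphi_t\,dt. \tag{3.4}$$
As $L\to\infty$, every limit value of these time averages, along any sequence of points, equals $f(\mu)$ for some invariant $\mu$.

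For a symmetric matrix function $G$, put
$$\mathcal D_sG=\mathcal VG+m^\top G+Gm+2s\kappa G .$$

**Lemma 3.3.** *If $0\le s<s_*$, there are smooth symmetric $G_0,G_1$ on $\Sigma$ such that $\mathcal D_sG_0$ and $\mathcal D_sG_1$ are negative definite, $(G_0)_{22}<0$ and $(G_1)_{11}>0$.*

*Proof.* Both functions $\nu\pm s\kappa$ have positive mean for every invariant measure. By (3.4), there are $f_\pm$ with $\nu\pm s\kappa+\mathcal Vf_\pm>0$. Let $(l_-,l_+)$ be the frame dual to $(e_-,e_+)$. For $R>0$, consider the quadratic form
$$G=Re^{-2f_-}l_-^2-e^{2f_+}l_+^2 .$$
By (3.3),
$$\mathcal D_sG=-2R(\nu-s\kappa+\mathcal Vf_-)e^{-2f_-}l_-^2-2(\nu+s\kappa+\mathcal Vf_+)e^{2f_+}l_+^2,$$
which is negative definite. Neither $l_-$ nor $l_+$ vanishes on an axis. Hence $G_{22}<0$ for small $R$, and $G_{11}>0$ for large $R$.

Smooth functions form a dense flow-invariant subspace of $C(\Sigma)$, and hence a core for $\mathcal V$. We can therefore make $G$ smooth while keeping these strict inequalities. ∎

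### 3.3. Properties of the evolution operator

We use the classes $\Psi^r$ of pseudodifferential operators on $M$ with symbols in $S^r_{1,0}$. For the calculus, the Gårding inequalities for systems, Egorov's theorem and decoupling, see [17].

Set $\mathcal T(t)Y=(\eta_+,\eta_-)$, where $\eta_\pm=(\partial_ty\mp i\Omega y)/\sqrt2$. Up to terms of order $-1$, equation (2.1) becomes
$$\dot\eta_\pm=\mp i\Omega\eta_\pm\pm\tfrac12\dot\Omega\Omega^{-1}(\eta_+-\eta_-)-\tfrac a2(\eta_++\eta_-)+\tfrac b{\sqrt2}u,$$
and $\partial_ty=(\eta_++\eta_-)/\sqrt2$. Put $(\zeta_+,\zeta_-)=(\mathcal T^*)^{-1}\lambda$. In the variables $(\eta_\pm,\zeta_\pm)$, the diagonal blocks of $\mathcal A$ are $\mp i\Omega$ plus operators of order zero with principal symbol $m$. The off-diagonal blocks have order zero.

Since the eigenvalues $\mp ih$ are distinct, a periodic change of variables in $I+\Psi^{-1}$ makes the off-diagonal blocks smoothing [17, Chapter IX, §1]. After cutting off low frequencies in its $\Psi^{-1}$ part, this change is invertible. We obtain variables $W=(W_+,W_-)$ in which
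$$\mathcal A=\operatorname{diag}(-i\Omega+\mathsf m_+,\ i\Omega+\mathsf m_-)\mod\Psi^{-\infty}, \tag{3.5}$$
where $\mathsf m_\pm\in\Psi^0$ have principal symbol $m$.

From now on we identify $X$ with $W$ and use the equivalent norms $\|\Lambda^sW\|_{L^2}$. Since $h$ and $m$ are even in $\xi$, the symbol calculus of the minus block is that of the plus block after $\xi\mapsto-\xi$.

Egorov's theorem takes the following form. Let $\mathsf G\in\Psi^r$ act on the plus block, with symbol $G$. Then $\mathcal U(t,0)^*\mathsf G\,\mathcal U(t,0)\in\Psi^r$ has symbol $\Phi_t^\top(G\circ\varphi_t)\Phi_t$ modulo $S^{r-1}$. Here $\varphi_t$ also denotes the flow on $T^*M\setminus0$ starting at time $0$. Likewise, $\mathcal U(t,0)\mathsf G\,\mathcal U(0,t)\in\Psi^r$, and every term of its symbol expansion is supported in $\varphi_t(\operatorname{supp}G)$. For fixed $t$, these statements are uniform on bounded sets of symbols.

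**Lemma 3.4.** *Let $\rho_0\in T^*M\setminus0$ and $\mathbf v\in\mathbb R^2$, and write $\rho_n=(x_n,\xi_n)=\varphi_{n\theta}\rho_0$. There are smooth $X^\varepsilon$ with $\|X^\varepsilon\|_r=O(\varepsilon^{-r})$ for every real $r$, such that for all $s\in\mathbb R$ and $n,n'\in\mathbb Z$,*
$$\lim_{\varepsilon\to0}\varepsilon^{2s}\langle\mathcal M^nX^\varepsilon,\mathcal M^{n'}X^\varepsilon\rangle_s=\begin{cases}|\xi_n|^{2s}|\Phi_{n\theta}\mathbf v|^2&\text{if }n=n',\\0&\text{if }\rho_n\ne\rho_{n'}.\end{cases}$$

*Proof.* In a chart, take $W_-=0$ and
$$W_+=\varepsilon^{-d/4}\chi\big((x-x_0)/\sqrt\varepsilon\big)e^{ix\cdot\xi_0/\varepsilon}\,\mathbf v,$$
with $\chi\in C_c^\infty$ suitably normalized. The Sobolev bounds hold, and they persist under $\mathcal M^n$. At the frequency scale $1/\varepsilon$, they prevent mass from escaping to zero or to infinity.

Egorov's theorem for symbols $G(x,\varepsilon\xi)$ shows that $\varepsilon^s\Lambda^s\mathcal M^nX^\varepsilon$ has semiclassical measure $|\xi_n|^{2s}|\Phi_{n\theta}\mathbf v|^2\delta_{\rho_n}$. This gives the limit of the norms. Two families concentrating at distinct points are asymptotically orthogonal. ∎

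Fix a multiple $\tau_1\ge3\tau$ of $\theta$. Let $\mathcal OX$ be the function $c^2\partial_ty$ on $(0,\tau_1)$ associated with the homogeneous solution $\mathcal U(t,0)X$. Conservation of $\varpi$ gives
$$\varpi(X,\mathcal K_{\tau_1}f)=\int_0^{\tau_1}\langle(\mathcal OX)(t),f(t)\rangle_0\,dt. \tag{3.6}$$

**Lemma 3.5.** *Assume (H2), and let $s\in\mathbb R$.*

*(a) If $X\in\bigcup_r\mathcal X^r$ and $\mathcal OX\in L^2(0,\tau_1;H^s)$, then $X\in\mathcal X^s$.*

*(b) The space $\mathcal K_{\tau_1}L^2(0,\tau_1;H^s)$ has finite codimension in $\mathcal X^s$.*

*Proof.* We have $\mathcal O^*\mathcal O=\int_0^{\tau_1}\mathcal U(t,0)^*\mathsf N(t)\,\mathcal U(t,0)\,dt$, where $\mathsf N\in\Psi^0$. The diagonal blocks of $\mathsf N$ have symbol $\operatorname{diag}(c^4/2,0)$.

Let $G$ solve $\mathcal D_0G=-\operatorname{diag}(c^4/2,0)$ on $[0,\tau_1]\times S^*M$, with $G(\tau_1)=0$. Let $\mathsf G$ have diagonal symbols $G(t,x,\pm\xi)$. Choose its off-diagonal blocks in $\Psi^{-1}$, with
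$$2i\Omega\mathsf G_{+-}=-\mathsf N_{+-},\qquad \mathsf G_{-+}=\mathsf G_{+-}^* .$$
Then $\dot{\mathsf G}+\mathcal A^*\mathsf G+\mathsf G\mathcal A+\mathsf N\in\Psi^{-1}$. Integrating, we find that $\mathcal O^*\mathcal O-\mathsf G(0)$ maps $\mathcal X^r$ to $\mathcal X^{r+1}$ for every $r$.

The value of the quadratic form $G(0)$ at a real vector $\mathbf v$ is $\frac12\int_0^{\tau_1}c^4\eta^2\,dt$, where $(\eta,\zeta)=\Phi_t\mathbf v$. Suppose that it vanishes. Then $c\eta=0$, so $\dot\zeta=-\alpha\zeta$, and $\zeta$ either vanishes identically or has a strict sign. Moreover,
$$\frac d{dt}\big(e^{-\int\alpha}\eta\big)=-\tfrac12b^2e^{-\int\alpha}\zeta .$$
The function $\eta$ has a zero in $(0,\tau)$ and another in $(2\tau,3\tau)$, and $b$ does not vanish identically in between. Hence $\zeta=0$, and then $\eta=0$.

So $\mathsf G(0)$ is elliptic, and (a) follows by elliptic regularity. Also, $\mathcal O^*\mathcal O$ is Fredholm on $\mathcal X^s$. By (3.6), $\mathcal K_{\tau_1}$ is $\mathcal O^*$ followed by an isomorphism of $\mathcal X^s$. This gives (b). ∎

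If $y_d\in L^2(\mathbb T;H^s)$ with $s\ge0$, then $X_\theta(t)-\mathcal U(t,0)X_\theta(0)$ is continuous with values in $\mathcal X^s$. By (a),
$$\partial_ty_\theta\in L^2(\mathbb T;H^s)\iff X_\theta(0)\in\mathcal X^s\iff X_\theta\in C(\mathbb T;\mathcal X^s). \tag{3.7}$$

### 3.4. A uniform Sobolev estimate

**Proposition 3.1.** *Assume (H1) and (H2).*

*(a) If $0\le s<s_*$, then (3.2) holds uniformly for large $T$, and $I-\mathcal M$ is invertible on $\mathcal X^s$.*

*(b) There is $T_0$ such that $\mathcal S_T$ is invertible on $\mathcal X^s$ for all $T\ge T_0$ and all $s\ge0$.*

*Proof.* With $G_0,G_1$ from Lemma 3.3, put $G^T=(1-t/T)G_0+(t/T)G_1$. For large $T$, the matrix $\mathcal D_sG^T$ is negative definite, uniformly in $T$. Let $\mathsf G(t)$ be self-adjoint and block diagonal, with symbols $h^{2s}G^T(t,x,\pm\xi)$.

By density, we may assume that $X$ is smooth. Equation (3.5) and Gårding's inequality give
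$$\frac d{dt}\langle\mathsf GX,X\rangle_0\le-\delta\|X\|_s^2+K\|X\|_{s-1/2}^2+K\|F\|_s^2,$$
with $\delta,K>0$ independent of $T$. The signs of $(G_0)_{22}$ and $(G_1)_{11}$ give, in the same way,
$$\langle\mathsf GX,X\rangle_0\big|_{t=0}\le-\delta\|X(0)\|_s^2+K\|Y(0)\|_s^2+K\|X(0)\|_{s-1/2}^2,$$
$$\langle\mathsf GX,X\rangle_0\big|_{t=T}\ge\delta\|X(T)\|_s^2-K\|\lambda(T)\|_s^2-K\|X(T)\|_{s-1/2}^2 .$$
Integrate in time and use $K\|X\|_{s-1/2}^2\le\frac\delta2\|X\|_s^2+K'\|X\|_0^2$. Lemma 3.1 bounds the terms in $\|X\|_0$. We obtain the $L^2$ part of (3.2). The supremum bound follows from Duhamel's formula on intervals of length one.

Now let $s\ge0$ be arbitrary. Take the matrix $G^T$ constructed for the exponent $0$, with $T\geq T_0$. Solve $\mathcal Vw+2s\kappa w=0$ on $[0,T]\times S^*M$, with $w|_{t=0}=1$. Then $\mathcal D_s(wG^T)=w\,\mathcal D_0G^T$ is negative definite. The same proof gives (3.2), now with a constant depending on $T$.

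Thus $\mathcal S_T$ is bounded below on $\mathcal X^s$ for all $s\ge0$. By Lemma 3.1, so is $I-\mathcal M$ for $0\le s<s_*$.

If $\mathcal P$ is either of these operators, it is bounded on the whole Sobolev scale. By interpolation, $s\mapsto\Lambda^s\mathcal P\Lambda^{-s}$ is holomorphic with values in $L(\mathcal X^0)$, and in particular norm continuous. A continuous path of operators that are bounded below has constant index. The index is zero at $s=0$, by Lemma 3.1. This proves both invertibility statements. ∎

## 4. Proofs of the main results

### 4.1. Proof of Theorem 2.1

**Parts (i) and (iii).** Let $0\le s<s_*$. By (3.1) and Proposition 3.1(a),
$$\sup_t\|X_\theta(t)\|_s\lesssim\|y_d\|_{L^2(\mathbb T;H^s)} .$$
The difference $X^T-X_\theta$ solves the homogeneous system. It belongs to $C([0,T];\mathcal X^s)$ by Proposition 3.1(b).

Let $w(t)=(e^{-\omega t}+e^{-\omega(T-t)})^{-1}$, so that $|\dot w|\le\omega w$ and $w(0)=w(T)\le1$. Apply (3.2) to $w(X^T-X_\theta)$. For small $\omega$, the source $\dot w(X^T-X_\theta)$ is absorbed by the left side. Since $u=-B^*\lambda$, this gives (2.5).

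For (iii), subtract from $X^T$ the smooth solution of (2.2) with $X(0)=0$. Then apply Proposition 3.1(b) for every $s$. Regularity in time follows from the equation.

**Part (ii).** Suppose that the conclusion fails for some $s\ge s_*$. By (3.7) and the closed graph theorem, $y_d\mapsto X_\theta(0)$ is bounded from $L^2(\mathbb T;H^s)$ to $\mathcal X^s$. By interpolation with the exponent $0$, we may assume that $s=s_*$.

By (3.1), the space $(I-\mathcal M)\mathcal X^s$ contains $\mathcal K_\theta L^2(0,\theta;H^s)$. It is invariant under $\mathcal M^{-1}$, and
$$\mathcal K_{n\theta}f=\sum_{j=0}^{n-1}\mathcal M^{-j}\mathcal K_\theta f(\cdot+j\theta).$$
By Lemma 3.5(b), it has finite codimension. Being the range of a bounded operator, it is therefore closed. Since $I-\mathcal M$ is injective, there is $K$ such that
$$\|X\|_s\le K\|(I-\mathcal M)X\|_s\qquad\text{for all }X\in\mathcal X^s. \tag{4.1}$$

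By compactness, the infimum in (2.4) is attained. For one choice of sign, the affine function $\mu\mapsto\nu(\mu)\pm s_*\kappa(\mu)$ is thus nonnegative and has a zero. It then vanishes at an extreme point, which is an ergodic measure $\mu$.

Choose $\rho_0$ at time $0$ on a ray along which the forward and backward averages of $\nu$ and $\kappa$ tend to their $\mu$-means. Take $\mathbf v=e_-$ if $\kappa(\mu)>0$, and $\mathbf v=e_+$ otherwise. By (3.3),
$$w_n:=|\xi_n|^{s_*}|\Phi_{n\theta}\mathbf v|=e^{o(|n|)}\qquad\text{as }|n|\to\infty .$$
The points $\rho_n\in T^*M$ are distinct, because $\kappa(\mu)\ne0$.

We conclude by Mather's localization argument [15] (see also [1]). Insert $X=\sum_nf_n\mathcal M^nX^\varepsilon$ in (4.1), with $(f_n)$ finitely supported. Lemma 3.4 gives
$$\sum_n|f_n|^2w_n^2\le K^2\sum_n|f_n-f_{n-1}|^2w_n^2 .$$
By truncation, this also holds for $f_n=e^{-\delta|n|}$. Hence $1\le K(e^\delta-1)$ for every $\delta>0$, a contradiction. ∎

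### 4.2. Proof of Theorem 2.2

The packets of Lemma 3.4 are controlled over bounded times only, which is not enough for smooth targets. We follow one of them for all positive times. This produces a distribution fixed by $\mathcal M$, which obstructs regularity.

Assume first that $\gamma$ is attracting, and write $s=s_\gamma$.

**Step 1: a weight near the ray.** Choose a period $k\theta$ of $\gamma$ with $e^{k\theta\kappa(\gamma)}>4$, and let $\phi$ be the time-$k\theta$ map of $S^*M$. Take coordinates $z$ centred at a point of $\gamma$ at time $0$, in which $|\phi(z)|\le\varsigma|z|$ near $0$ for some $\varsigma<1$. Let $J(z)$ be the factor by which $|\xi|$ is multiplied during this time. Set
$$N(z)=J(z)^{-s}\Phi_{k\theta}(z).$$

The eigenvalues of $N(0)$ are $1$ and $e^{-2k\theta\nu(\gamma)}$. Use on $\mathbb R^2$ a Euclidean norm for which the two eigenvectors are orthogonal. The top singular value of $N(0)$ is then simple, so $\|N(z)\|$ is smooth near $0$. Thus
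$$\log\|N(z)\|=l(z)+O(|z|^2),\qquad l\text{ linear}.$$
Choose a linear form $l_1$ with $l_1-l_1\circ D\phi(0)=l$, and put $\psi=l_1+R|z|^2$. If $R$ is large and $r$ is small, then
$$J(z)\ge4,\qquad e^{\psi(\phi(z))}\|N(z)\|\le e^{\psi(z)}\qquad\text{for }|z|\le2r. \tag{4.2}$$
Extend $\psi$ smoothly to $S^*M$.

**Step 2: an approximate orbit.** Let $\chi_1$ be a smooth cutoff supported in $\{|z|<r\}$ and equal to $1$ near $\{|z|\le\varsigma r\}$. Let $\chi_2$ be smooth, equal to $0$ on $[0,2/3]$ and to $1$ on $[3/4,\infty)$. Define $\mathsf A_n$ to be zero on the minus block, and to have the symbol
$$\chi_1(z)\,\chi_2(\varepsilon2^{-n}|\xi|)$$
on the plus block.

For each $P\ge0$, the family $(2^n/\varepsilon)^P\mathsf A_n$ is bounded in $\Psi^P$. The flow $\varphi_{k\theta}$ maps the support of the symbol of $\mathsf A_n$ into the interior of the set where the symbol of $\mathsf A_{n+1}$ equals $1$. Egorov's theorem therefore gives, for every $P$,
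$$\|(I-\mathsf A_{n+1})\mathcal M^k\mathsf A_n\|_{L(\mathcal X^0)}\le C_P(\varepsilon2^{-n})^P .$$

Take $X^\varepsilon$ from Lemma 3.4, with $\rho_0$ above $z=0$, $|\xi_0|=1$, and $\mathbf v$ a unit vector along $e_+$. Define $X_0=\mathsf A_0X^\varepsilon$ and, for $j\ge1$,
$$X_j=\begin{cases}\mathsf A_n\mathcal MX_{j-1}&\text{if }j=nk,\\\mathcal MX_{j-1}&\text{otherwise,}\end{cases}\qquad r_j=X_j-\mathcal MX_{j-1}.$$
The $\mathsf A_n$ are uniformly bounded on $\mathcal X^0$. Hence there is $L$, independent of $\varepsilon$ and $P$, such that
$$\|X_j\|_{-P}+\|r_j\|_0\le C_PL^j(\varepsilon2^{-j/k})^P\qquad(j\ge1,\ P\ge0). \tag{4.3}$$
For each fixed $j$, we also have $\|X_j-\mathcal M^jX^\varepsilon\|_0\to0$ as $\varepsilon\to0$.

**Step 3: for fixed $\varepsilon$, the sequence $(X_j)$ is bounded in $\mathcal X^{-s}$.** Let $\mathsf E:\mathcal X^{-s}\to\mathcal X^0$ be an invertible pseudodifferential operator with scalar symbol $e^\psi|\xi|^{-s}$. Let $\mathsf A$ be a fixed cutoff on the plus block, with symbol in $[0,1]$, equal to $1$ near $\{|z|\le r\}$ and supported in $\{|z|<2r\}$.

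By (4.2) and Egorov's theorem, the operator $\mathsf E^*\mathsf E-(\mathsf E\mathcal M^k\mathsf A)^*\mathsf E\mathcal M^k\mathsf A$ has a nonnegative principal symbol. The sharp Gårding inequality yields
$$\|\mathsf E\mathcal M^k\mathsf AX\|_0^2\le\|\mathsf EX\|_0^2+K\|X\|_{-s-1/2}^2 .$$

Put $E_n=\|\mathsf EX_{nk}\|_0$. Since $X_{nk}=\mathsf A_n(X_{nk}-r_{nk})$ for $n\ge1$, we have
$$\|X_{nk}\|_{-s-1/2}\lesssim2^{-n/2}(E_n+1).$$
Moreover, $(I-\mathsf A)\mathsf A_n=O(2^{-nP})$ on $\mathcal X^0$ for every $P$. Together with (4.3), this shows that $X_{(n+1)k}-\mathcal M^k\mathsf AX_{nk}$ decays faster than any exponential in $\mathcal X^0$. Therefore
$$E_{n+1}+1\le(1+K'2^{-n/2})(E_n+1).$$
So $(E_n)$ is bounded, which proves the claim. By (4.3), $X_j\to0$ weakly in $\mathcal X^{-s}$.

**Step 4: an invariant distribution.** Set
$$\Xi_n=\sum_{j=0}^{n-1}X_j-(I-\mathcal M)^{-1}\Big(X_0+\sum_{j=1}^nr_j\Big),$$
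where the inverse is taken in $\mathcal X^0$. Telescoping gives
$$(\mathcal M-I)\Xi_n=X_n. \tag{4.4}$$
By (4.3), $\Xi_n$ converges in $\mathcal X^{-P}$ for large $P$. Its limit $\Xi$ satisfies $\mathcal M\Xi=\Xi$.

We claim that $\langle\Xi,X^\varepsilon\rangle_0\to1$ as $\varepsilon\to0$. By (4.3), $|\langle X_j,X^\varepsilon\rangle_0|\lesssim L^j2^{-jP/k}$, uniformly in $\varepsilon$. Dominated convergence and Lemma 3.4 give $\sum_j\langle X_j,X^\varepsilon\rangle_0\to1$. Also $\sum_j\|r_j\|_0\to0$. Finally, for every $n\ge1$,
$$(I-\mathcal M)^{-1}X^\varepsilon=-\sum_{j=1}^n\mathcal M^{-j}X^\varepsilon+(I-\mathcal M)^{-1}\mathcal M^{-n}X^\varepsilon .$$
Lemma 3.4 then gives
$$\limsup_{\varepsilon\to0}|\langle(I-\mathcal M)^{-1}X^\varepsilon,X^\varepsilon\rangle_0|\lesssim|\Phi_{-n\theta}\mathbf v|,$$
and the right side tends to $0$ as $n\to\infty$, by (3.3). The claim follows. We fix $\varepsilon$ such that $\Xi\ne0$.

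**Step 5: the obstruction.** For smooth $y_d$, define
$$\ell(y_d)=\varpi(\Xi,\mathcal K_\theta y_d)=\int_0^\theta\langle(\mathcal O\Xi)(t),y_d(t)\rangle_0\,dt .$$
The function $\mathcal O\Xi$ is periodic. If $\ell$ vanished on all real smooth targets, we would have $\mathcal O\Xi=0$. Lemma 3.5(a) would give $\Xi\in\mathcal X^0$, and Lemma 3.1 would give $\Xi=0$. Hence $\ell\ne0$.

By (3.1), (4.4) and the invariance of $\varpi$,
$$\ell(y_d)=\lim_{n\to\infty}\varpi\big(\Xi_n,(\mathcal M^{-1}-I)X_\theta(0)\big)=\lim_{n\to\infty}\varpi\big(X_n,X_\theta(0)\big).$$
If $X_\theta(0)\in\mathcal X^s$, this limit is zero by Step 3. In view of (3.7), the theorem follows for attracting rays.

For a repelling ray, perform Steps 1–4 with $\mathcal M^{-1}$, the backward flow and $\mathbf v$ along $e_-$. Identity (4.4) becomes $(\mathcal M-I)\Xi_n=-\mathcal MX_n$. This sequence also tends weakly to zero in $\mathcal X^{-s}$, so Step 5 applies. ∎

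### 4.3. Proof of Theorem 2.3

Each family of rays has a time-$\theta$ map $\phi$, which is an orientation preserving diffeomorphism of the circle. We use the classical theory of rotation numbers [10, Chapter 11].

**Genericity.** Hyperbolic periodic rays persist under perturbation, which gives openness.

The rotation number of $\dot x=v+\delta$ is continuous in $\delta$, and it is strictly increasing wherever it is irrational. It is therefore rational for some arbitrarily small $\delta\geq0$, and then there is a periodic ray $\gamma$. Add to the speed a small multiple of a function that vanishes on $\gamma$ and has $x$-derivative $1$ there. This preserves $\gamma$ and changes its multiplier, so $\gamma$ can be made hyperbolic.

**Parts (i) and (ii).** If the rotation number of a family is rational, all its ergodic measures are carried by periodic rays. If it is irrational, there is a single invariant measure $\mu$. Since $(\phi^n)'=|\xi_0|/|\xi_n|$, the functions $n^{-1}\log(\phi^n)'$ then converge uniformly to $-\theta\kappa(\mu)$. As $(\phi^n)'$ has mean one, $\kappa(\mu)=0$.

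We saw in Section 4.1 that a finite $s_*$ is attained at an ergodic measure. It is thus attained at a hyperbolic periodic ray. Theorems 2.1 and 2.2 give (i) and (ii).

**Part (iii).** We first define a smooth function $\sigma$ on $\Sigma$. On a family without hyperbolic periodic rays, let $\sigma=1$. On any other family, let $j/k$ be the rotation number, and put
$$\sigma(t,x)=\tilde x(t+k\theta)-x-j|M|,$$
where $\tilde x$ is the lifted ray with $\tilde x(t)=x$. This function vanishes exactly on the periodic rays. By hyperbolicity its zeros in $x$ are simple, so there are finitely many such rays.

The function $\mathcal V\sigma$ vanishes wherever $\sigma$ does. Hence $\mathcal V(\sigma h)=f\sigma h$ with $f$ smooth. The mean of $\mathcal V\sigma/\sigma$ over a hyperbolic periodic ray is its transverse exponent $-\kappa(\gamma)$. It follows that $f(\mu)=0$ for every invariant $\mu$. By (3.4), after multiplying $\sigma$ by a smooth positive function, we can make $\sup|f|$ as small as we wish.

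Let $\mathcal L=\partial_t-\mathcal A$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb T;\mathcal X^0)$. Since $I-\mathcal M$ is invertible,
$$\|Z\|\le K_0\|\mathcal LZ\| \tag{4.5}$$
whenever both $Z$ and $\mathcal LZ$ belong to this space.

Let $D(t)\in\Psi^1$ be symmetric, periodic, and scalar on each block, with symbols $(\sigma h)(t,x,\pm\xi)$. Then $[\mathcal L,D]=\mathsf FD$ modulo $\Psi^0$, where $\mathsf F$ has symbols $f(t,x,\pm\xi)$. By induction,
$$\mathcal LD^j=D^j\mathcal L+j\mathsf FD^j+\sum_{i<j}R_{ij}D^i,\qquad R_{ij}\in\Psi^0. \tag{4.6}$$
Fix an integer $P$. Choose $\sigma$ and the quantization of $\mathsf F$ so that $(P+1)K_0\|\mathsf F\|\le1/2$.

The operator $D(t)$ generates a group $e^{irD(t)}$ on every Sobolev space, unitary on $\mathcal X^0$. Thus $\mathcal R_\delta=(I+i\delta D)^{-1}$ and $\delta D\mathcal R_\delta$ have norm at most one. For small $\delta$, the operator $\mathcal R_\delta$ also acts on any prescribed bounded range of Sobolev spaces. This justifies the identities
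$$[\mathcal L,\mathcal R_\delta]=-i\delta\mathcal R_\delta[\mathcal L,D]\mathcal R_\delta,\qquad[\mathsf F,\mathcal R_\delta]=-i\delta\mathcal R_\delta[\mathsf F,D]\mathcal R_\delta .$$

Let $y_d$ be smooth and $1\le j\le P$. Suppose that $\|D^iX_\theta\|<\infty$ for $i<j$. Then $Z_\delta=\mathcal R_\delta D^jX_\theta$ has finite norm. These identities and (4.6) give
$$\|\mathcal LZ_\delta\|\le\big((j+1)\|\mathsf F\|+O(\delta)\big)\|Z_\delta\|+O(1).$$
By (4.5), $Z_\delta$ stays bounded as $\delta\to0$. Hence $\|D^jX_\theta\|<\infty$, and by induction this holds for $j=P$.

Off the projections of the hyperbolic periodic rays, $D$ is elliptic. There $X_\theta$ is locally in $L^2_tH^P_x$, for every $P$. The equation and pseudolocality give smoothness in time as well. ∎

## 5. Further comments

### 5.1. Smooth targets in higher dimension

For targets in $H^s$, the threshold $s_*$ is exact in every dimension. For smooth targets, we have proved exactness when $s_*$ is attained on an attracting or repelling periodic ray. This covers the circle and the example of Section 2.3.3.

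Near a ray of saddle type, a wave packet spreads in the unstable directions, and smooth targets may have more regular turnpikes. We do not know whether, for $d\ge2$, the condition $s_*<\infty$ always produces a nonsmooth turnpike from some smooth target.

### 5.2. Boundaries

Our results concern closed manifolds and bounded control operators. With a boundary, the natural candidate for the threshold is (2.4) over the generalized ray flow, but compatibility conditions and glancing rays would have to be treated. Boundary control would in addition require the Riccati theory for unbounded control operators [13].
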